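\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Sharp limits on the initial guess in the modified Newton method for multilinear PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For third-order multilinear PageRank with damping factor $\alpha<1/2$, the modified Newton method converges from any substochastic vector with nonpositive residual. We determine how much of this survives without the sign condition, in the worst case over all dimensions, tensors and teleportation vectors. There is a sharp threshold $\alpha_*\in[0.209,0.210]$. Below it, Newton's method converges from every substochastic vector. Above it, for every choice of finite inner iteration counts, there are positive data and a positive stochastic initial guess from which the method converges to a solution with a negative entry. As $\delta=1-2\alpha\to0$, the largest safe $1$-norm of the initial guess is asymptotic to $\kappa_m/\ln(1/\delta)$ for a fixed number $m$ of steps per factorization, with explicit $\kappa_m$, and to $\delta/2$ for the chord method.

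\vspace{2mm}\noindent\textbf{Keywords}: multilinear PageRank, modified Newton method, radius of convergence, spurious solution.
\end{abstract}

\section{Introduction}
PageRank is the stationary distribution of a surfer who follows a Markov chain with probability $\alpha$ and otherwise jumps according to a stochastic vector $v$. Gleich, Lim and Yu \cite{GLY} introduced a version for chains with memory. For a third-order tensor it is a stochastic solution of
\begin{equation}\label{eq}
\mathcal F(x)=x-\alpha R(x\otimes x)-(1-\alpha)v=0,
\end{equation}
where $R$ is an $n\times n^2$ column stochastic matrix. We assume $0<\alpha<1/2$ throughout. The stochastic solution $x_*$ is then unique \cite{GLY}.

Gleich et al.\ proved that Newton's method converges to $x_*$ from $x_0=0$. Guo \cite{Guo} considered the modified method of Shamanskii type \cite{Sh}, in which the $i$th factorization of the Jacobian is used for $n_i$ steps. He proved monotone convergence for all $n_i$ provided that
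\begin{equation}\label{hyp}
\text{(i)}\ \ \mathcal F(x_0)\le0,\qquad\qquad\text{(ii)}\ \ x_0\ge0,\quad e^Tx_0\le1.
\end{equation}
Meini and Poloni \cite{MP} connected \eqref{eq} with the theory of quadratic vector equations, and Najafi Kalyani and Poloni \cite{NP} studied the attainable accuracy. The monotone convergence theorems used in these two papers also start from zero.

Condition (i) is restrictive. A stochastic $x_0$ has $e^T\mathcal F(x_0)=0$, so (i) excludes every stochastic initial guess other than $x_*$, such as the solution of a neighbouring problem. Without (i), the Kantorovich theorem \cite{OR} with the obvious norm bounds gives convergence of Newton's method for $2\alpha\|x_0\|_1\le(1-2\alpha)^2/4$. Failures of Newton-type methods have been reported for $\alpha$ near $1$ \cite{GLY,BP}, but we know of no earlier study of failure for $\alpha<1/2$.

In this paper we drop (i) and ask by what number $r\le 1$ the bound $1$ in (ii) must be replaced for convergence to hold for all $n$, $R$ and $v$. Put $\delta=1-2\alpha$. We prove the following.
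\begin{itemize}
\item For Newton's method, $r$ is given exactly by a recursion in two scalars (Theorem \ref{newton}).
\item There is a constant $\alpha_*\in[0.209,0.210]$ such that (i) is superfluous for Newton's method if $\alpha<\alpha_*$, and cannot be omitted for any finite $n_i$ if $\alpha>\alpha_*$ (Theorem \ref{threshold}).
\item For $\alpha>1/4$ and all finite $n_i$, we have $r\le2/(\alpha\ln(1/\delta))$. Moreover $r$ has order $1/N$ up to a factor logarithmic in $N$, where $N$ is the number of steps needed from zero to reach the error $\delta/(2\alpha)$ (Theorem \ref{general}).
\item For fixed $n_i=m$ and $\delta\to0$, we have $r\sim\kappa_m/\ln(1/\delta)$ with an explicit constant that is largest for $m=1$ (Theorem \ref{fixed}). For the chord method, $r\sim\delta/2$ (Theorem \ref{chord}).
\end{itemize}
For finite $n_i$ the failure is not a singular Jacobian. The iteration converges to a solution whose entries sum to one but are not all nonnegative, and this persists under small changes of the data. The dimension of these examples depends on $\alpha$ and the $n_i$, and their vector $v$ is not uniform.

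Inequalities between vectors or matrices are entrywise. The vector of ones is $e$, the unit vectors are $u_j$, and $\|\cdot\|$ is the $1$-norm. The symbol $[E]$ is $1$ if the statement $E$ holds and $0$ otherwise. We write $L=\ln(1/\delta)$.

Section 2 describes the method and defines $r$. Section 3 contains the proofs. Section 4 gives two small examples, and Section 5 concludes.

\section{The Modified Newton Method and Its Safe Radius}
A \emph{schedule} is a sequence $\nu=(n_0,n_1,\dots)$ of positive integers. Its \emph{refresh times} are $k_0=0$ and $k_{i+1}=k_i+n_i$. Let $z(k)$ be the largest refresh time not exceeding $k$. The modified Newton method is
\begin{equation}\label{it}
x_{k+1}=x_k-\mathcal F'(x_{z(k)})^{-1}\mathcal F(x_k),\qquad k=0,1,\dots.
\end{equation}
Newton's method has $n_i=1$ for all $i$. The chord method has $z(k)=0$ for all $k$. We do not count it as a schedule.

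A number $t\in[0,1]$ is \emph{safe} if \eqref{it} is well defined and converges to $x_*$ for all $n,R,v$ and all $x_0\ge0$ with $e^Tx_0\le t$. The \emph{safe radius} $r_\nu(\alpha)$ is the supremum of the safe numbers. We write $r_m$ when all $n_i=m$, and $r_\infty$ for the chord method.

It is convenient to put $X=2\alpha x$ and $X\circ Y=\frac12R(X\otimes Y+Y\otimes X)$. Then
\[
\|X\circ Y\|\le\|X\|\,\|Y\|,\qquad e^T(X\circ Y)=(e^TX)(e^TY).
\]
With $c=\frac12(1-\delta^2)v$, equation \eqref{eq} becomes $X=c+\frac12X\circ X$, and \eqref{it} becomes
\begin{equation}\label{scaled}
X_{k+1}=c+\tfrac12X_k\circ X_k+X_z\circ(X_{k+1}-X_k).
\end{equation}
In recursions such as this one, $z$ stands for $z(k)$.

\section{Convergence Analysis}
We compare \eqref{scaled} with the iteration started at zero. One scalar recursion bounds the distance between the two from above. A second, nearly equal recursion is realized by an explicit tensor.

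\subsection{Preliminary}
Let $b_k$ be the iterates \eqref{scaled} with $b_0=0$. By \cite[Lemma 3.4]{Guo} they are well defined and satisfy $0\le b_k\le b_{k+1}$. Put
\[
g_k=1-e^Tb_k,\qquad \Delta_k=g_k-g_{k+1}=\|b_{k+1}-b_k\|.
\]
Summing the entries of \eqref{scaled}, as in \cite{GLY,Guo}, gives
\begin{equation}\label{g}
g_0=1,\qquad \Delta_k=\frac{g_k^2-\delta^2}{2g_z}.
\end{equation}
These numbers do not depend on $R$ or $v$. Two direct consequences of \eqref{g} are
\begin{align}
g_z\Delta_k+(g_z-g_k)g_k&=g_zg_{k+1}-\delta^2,\label{id1}\\
g_{z(k)}\Delta_k&=\Delta_{k-1}\bigl(g_{z(k-1)}-g_k-\tfrac12\Delta_{k-1}\bigr)\qquad(k\ge1).\label{id2}
\end{align}

\begin{lemma}\label{scalar}
For every schedule and for the chord method, $\delta<g_{k+1}<g_k\le2g_{k+1}$. If $z$ is a refresh time and $s\ge0$, then
\begin{itemize}
\item[(a)] $g_{z+s}-\delta\le2g_z/(s+2)$;
\item[(b)] $g_{z+s}\ge g_z/(s+1)$ if no refresh time lies strictly between $z$ and $z+s$.
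\end{itemize}
\end{lemma}
\begin{proof}
Induction in \eqref{g} gives $0<\Delta_k<g_k-\delta$ and $\Delta_k\le g_k/2$. For $k\ge z$ we have $\Delta_k\ge(g_k-\delta)^2/(2g_z)$, so $1/(g_k-\delta)$ increases by at least $1/(2g_z)$ per step. This gives (a). If $z(k)=z$, then $1/g_{k+1}-1/g_k\le g_k/(2g_zg_{k+1})\le1/g_z$, which gives (b).
\end{proof}

Thus $g_k\to\delta$ and $b_k\to2\alpha x_*$. The error of the unscaled iterate is $(g_k-\delta)/(2\alpha)$. We set
\[
N=\min\{k:\ g_k\le2\delta\}.
\]

\subsection{A majorant}
In the manner of Kantorovich, for $0<\tau<1$ define $a_0=\tau$ and
\begin{equation}\label{maj}
(g_z-a_z)a_{k+1}=a_z\Delta_k+\tfrac12a_k^2+[k>z](g_z-g_k+a_z)a_k,
\end{equation}
for as long as $a_z<g_z$. We call $\tau$ \emph{harmless} if this recursion never stops and $a_k\to0$.

\begin{lemma}\label{major}
For every schedule and for the chord method, if $\tau$ is harmless and $2\alpha\|x_0\|\le\tau$, then \eqref{it} is well defined and converges to $x_*$.
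\end{lemma}
\begin{proof}
We show by induction that $d_k=X_k-b_k$ satisfies $\|d_k\|\le a_k$. From \eqref{scaled},
\[
d_{k+1}-X_z\circ d_{k+1}=d_z\circ(b_{k+1}-b_k)+\tfrac12d_k\circ d_k+(b_k-b_z-d_z)\circ d_k.
\]
Since $\|X_z\|\le1-g_z+a_z<1$, the Jacobian is invertible and its inverse has norm at most $1/(g_z-a_z)$. For $k>z$, take norms term by term. For $k=z$, first combine the last two terms into $-\frac12d_z\circ d_z$.
\end{proof}

\begin{lemma}\label{small}
Fix a schedule and a refresh time $z_0\le N$, and put $M=N-z_0+1$. If $a_{z_0}$ is defined and $a_{z_0}/g_{z_0}\le1/(20M)$, then $\tau$ is harmless.
\end{lemma}
\begin{proof}
Put $\pi_k=a_k/g_k$ and $\varepsilon_k=\delta^2/(g_zg_{k+1})$. If $\pi_z,\pi_k\le\rho<1$, then \eqref{maj}, \eqref{id1} and $\frac12g_k^2+g_zg_k\le3g_zg_{k+1}$ give
\begin{equation}\label{step}
\pi_{k+1}\le\rho\,\frac{1+3\rho-\varepsilon_k}{1-\rho}.
\end{equation}
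In particular $1/\pi_{k+1}\ge1/\rho-4$. Hence $\pi_k\le\bar\rho:=1/(16M+4)$ for $z_0\le k\le N$.

For $k\ge N$, Lemma \ref{scalar}(b) gives $g_{z(k)}\le g_{z(N)}\le2M\delta$, so $\varepsilon_k\ge1/(4M)>4\bar\rho$. By \eqref{step} and induction, $\pi_{k+1}\le\theta\max(\pi_z,\pi_k)$ for $k\ge N$, with a fixed $\theta<1$. Since there are infinitely many refresh times, $\pi_k\to0$.
\end{proof}

\subsection{Convergence to a spurious solution}
Fix a schedule. For $0<\tau<1$ define $A_0=p_0=\tau$ and, for as long as $A_z<g_z$,
\begin{align}
(g_z-A_z)A_{k+1}&=A_z\Delta_k+\tfrac12P_k^2+[k>z](g_z-g_k+A_z)A_k,\label{min}\\
g_zp_{k+1}&=A_z\Delta_k+\tfrac12P_k^2+(g_z-g_k)p_k.\label{p}
\end{align}
Here $P_k=A_k$ if $k-1$ and $k$ are both refresh times, and $P_k=p_k$ otherwise. By induction $0<p_k\le A_k$. The only difference between \eqref{min} and \eqref{maj} is the squared term, and $A_k=a_k$ for Newton's method.

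We say that $\tau$ \emph{blows up} at the refresh time $K$ if $A_K$ is defined and $A_K\ge g_K$.

\begin{lemma}\label{mono}
While it is defined, $A_k/g_k$ is nondecreasing in $\tau$ and in $\alpha$. Hence a blow-up persists, and occurs no later, when $\tau$ or $\alpha$ is increased.
\end{lemma}
\begin{proof}
We have $\Delta_0=2\alpha(1-\alpha)$ and $g_k=1-\Delta_0-\dots-\Delta_{k-1}$. By \eqref{id2} and induction, every $\Delta_k$ increases with $\alpha$. So $g_k$ decreases and $g_z-g_k$ does not decrease. Now apply induction to \eqref{min} and \eqref{p}.
\end{proof}

The next lemma is the main construction. For Newton's method, its variables $h_j$ are the weights of the binary trees of given Strahler number, and their behaviour is the description of Newton iterates due to Esparza, Kiefer and Luttenberger \cite{EKL}. The variables $y_j$ and $w_i$ vanish at the solution. Their signs are chosen so that the effects of the initial guess never cancel. The last variable $\omega$ uses the accumulated effect to jump to a second root.

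\begin{lemma}\label{construct}
Let $\tau<2\alpha t$ with $t\le1$, and suppose that $\tau$ blows up at time $K$. Then there are $n\le6K+6$, stochastic $R>0$ and $v>0$, and $x_0>0$ with $e^Tx_0=t$, such that \eqref{it} is well defined and converges to a solution $\hat x$ of \eqref{eq} with $e^T\hat x=1$ and a negative entry. The same conclusion holds for all stochastic $R,v$ and all $x_0$ sufficiently close to these.
\end{lemma}
\begin{proof}
By Lemma \ref{mono}, the blow-up time is constant, and at most $K$, on some open subinterval of $(\tau,2\alpha t)$. From now on let $\tau$ lie in this subinterval, and let $K=k_J$ be that constant time.

\smallskip\noindent\emph{Step 1: a system with signed coefficients.}
The variables are
\[
h_1,\dots,h_{K+1},\qquad y_0,\dots,y_K,\qquad w_0,\dots,w_{J-1},\qquad\omega.
\]
Define the linear forms $S_j=h_1+\dots+h_j$, $S_0=0$, $W_0=y_0$ and $W_i=y_{k_i}+w_{i-1}$ for $1\le i\le J$. Put $Y_i=W_i$ if $i\ge1$ and $n_{i-1}=1$, and $Y_i=y_{k_i}$ otherwise. The first equations are $h_1=\Delta_0$, $y_0=0$ and
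\begin{equation}\label{h}
h_j=S_{z(j-1)}h_j+h_{j-1}\bigl(S_{j-1}-S_{z(j-2)}-\tfrac12h_{j-1}\bigr),\qquad2\le j\le K+1.
\end{equation}
For each $0\le i<J$, write $\ell=k_i$, $\ell'=k_{i+1}$ and $\sigma_j=(-1)^{\ell'-j}$ for $\ell<j\le\ell'$, and add
\begin{align}
y_{\ell+1}&=S_\ell y_{\ell+1}+W_ih_{\ell+1}-\tfrac12Y_i^2,\label{y1}\\
y_j&=S_\ell y_j+W_ih_j+(S_{j-1}-S_\ell)y_{j-1}+\tfrac12y_{j-1}^2\quad(\ell+1<j\le\ell'),\label{y2}\\
w_i&=S_\ell w_i-(S_{\ell'}-S_\ell)w_i+W_i\Bigl(w_i+\sum_{\ell<j\le\ell'}\sigma_jy_j\Bigr).\label{w}
\end{align}
The last equation is
\begin{equation}\label{om}
\omega=(S_K+\lambda W_J)\omega+\mu W_Jh_{K+1}+\tfrac12\omega^2,
\end{equation}
where $\lambda=(g_K-\Delta_K/2)/A_K$ and $\mu=g_K/A_K$ lie in $(0,1]$.

After expansion, each quadratic monomial occurs in at most one equation. Its coefficient has modulus at most $1$, and at most $\frac12$ if it is a square. The system is triangular if we list the $h_j$, then $y_0$, then $y_{\ell+1},\dots,y_{\ell'},w_i$ for $i=0,\dots,J-1$, and finally $\omega$.

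\smallskip\noindent\emph{Step 2: the iterates.}
Start the modified Newton method with $y_0=\tau$ and all other variables zero. We claim that the values at time $k$ are
\begin{equation}\label{orbit}
\begin{aligned}
h_j^{(k)}&=[k\ge j]\Delta_{j-1},&y_j^{(k)}&=[k=j]p_j,\\
w_i^{(k)}&=[k_i<k\le k_{i+1}]\sigma_k(A_k-p_k),\qquad&\omega^{(k)}&=[k>K]\,2g_K.
\end{aligned}
\end{equation}
For these values, $Y_i$ is nonzero only at time $k_i$, where it equals $P_{k_i}$. The form $W_i$ equals $A_{k_i}$ at time $k_i$, and vanishes at all later times and at all earlier refresh times.

The Jacobians along \eqref{orbit} are triangular, and we first check their diagonals at the refresh times. The entries for $h_j$ and $y_j$ are positive because $\sum_j\Delta_j<1$. The entry for $w_i$ is $g_{k_i}-A_{k_i}>0$ at time $k_i$, and $1-2S_\ell+S_{\ell'}>0$ at the other refresh times. The entry for $\omega$ is $g_z$ at refresh times $z<K$, is $\Delta_K/2$ at time $K$, and is $-g_K$ afterwards. So it suffices to verify that \eqref{orbit} satisfies the linearized equations.

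Step $k$ evaluates each left side at time $k+1$ and replaces each product $UV$ of linear forms by
\[
\Lambda(U,V)=U^{(k)}V^{(k)}+U^{(z)}(V^{(k+1)}-V^{(k)})+V^{(z)}(U^{(k+1)}-U^{(k)}).
\]
This equals $UV^{(k+1)}$ if $U$ has one value at the three times $z,k,k+1$. It equals $U^{(k)}V^{(k)}$ if both factors vanish at time $z$, or if neither changes from $k$ to $k+1$.

In \eqref{h}, both sides vanish for $k<j-1$. For $k=j-2$ this uses that both factors of the second product vanish at time $z(k)$. For $k\ge j-1$, the linearized equation is \eqref{id2} with index $j-1$.

In \eqref{y1}--\eqref{w}, all terms vanish for $k<\ell$. Indeed, $Y_i$ vanishes at times $z$ and $k$, and every other product has a factor that vanishes up to time $\ell$. All terms also vanish for $k\ge\ell'$. In that case $W_i$, $Y_i$ and the $y_{j-1}$ in \eqref{y2} vanish at all three times, the forms $S_j$ with $j\le\ell'$ are constant, and $y_j^{(k+1)}=w_i^{(k+1)}=0$.

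Now let $\ell\le k<\ell'$, so that $z=\ell$. For any $V$ with $V^{(z)}=0$,
\[
\Lambda(S_\ell,V)=(1-g_z)V^{(k+1)},\qquad\Lambda(W_i,V)=A_z(V^{(k+1)}-V^{(k)}).
\]
Also $\Lambda(Y_i,Y_i)=-[k=z]P_z^2$, and in the remaining products both factors vanish at time $z$. Hence the equation for $y_j$ reads $0=0$ if $j\ne k+1$, and is \eqref{p} if $j=k+1$. Since the signs $\sigma_j$ alternate, the equation for $w_i$, multiplied by $\sigma_{k+1}$, reads
\[
g_z(A_{k+1}-p_{k+1})=A_zA_{k+1}+[k>z]\bigl((g_z-g_k)(A_k-p_k)+A_zA_k\bigr).
\]
This is \eqref{min} minus \eqref{p}.

In \eqref{om}, all terms vanish for $k<K$. For $k=K$ the equation is $\frac12\Delta_K\omega^{(K+1)}=g_K\Delta_K$. For $k>K$ it is $\omega=(1-g_K)\omega+\frac12\omega^2$. Both hold with the value $2g_K$. This proves \eqref{orbit}.

\smallskip\noindent\emph{Step 3: a stochastic tensor.}
We use the standard representation of a signed quantity as a difference. Give each variable $\xi$ two states $\xi^+$ and $\xi^-$, so that $n\le6K+6$. Suppose that the monomial $\xi\xi'$ occurs in the equation for $\zeta$. Let $q\in[-1,1]$ be its coefficient, doubled if $\xi=\xi'$. For signs $s,s'$, the column of $R$ indexed by $(\xi^s,\xi'^{s'})$ puts mass $|q|$ on the state of $\zeta$ with sign $ss'\operatorname{sgn}q$. It divides the remaining mass $1-|q|$ equally between $\omega^+$ and $\omega^-$. For a monomial that does not occur, take $q=0$. Let
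\[
v=u_{h_1^+},\qquad X_0=\tau u_{y_0^+}+\tfrac12(2\alpha t-\tau)(u_{\omega^+}+u_{\omega^-}).
\]
As coordinates, use the differences $X(\xi^+)-X(\xi^-)$ for all $\xi$, the sums $X(\xi^+)+X(\xi^-)$ for $\xi\ne\omega$, and the total $e^TX$. The equation $X=c+\frac12X\circ X$, and hence the iteration, splits into three independent parts.

The differences obey the system of Step 1 and follow \eqref{orbit}. The quantity $1-e^TX_k$ obeys the recursion \eqref{g} from the initial value $1-2\alpha t\ge\delta$. As in Lemma \ref{scalar}, it stays at least $\delta$ and tends to $\delta$.

The sums obey the system of Step 1 without \eqref{om}, with each coefficient replaced by its modulus. This system does not depend on $\tau$ and is triangular. Each equation is affine in its own variable. It has the nonsingular solution $h_j=\Delta_{j-1}$, $y_j=w_i=0$. Let $D$ be its number of variables. The diagonal entries of its Jacobian at the times $k_0,\dots,k_D$ are rational functions of $\tau$. They are positive at $\tau=0$, where all $y_j$ and $w_i$ remain zero. We choose $\tau$ outside their finitely many zeros and poles. If the first $d$ variables are exact at a refresh time, they remain so, and the next step makes variable $d+1$ exact. So the sums reach the solution by time $k_D$.

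Therefore $X_k$ converges to a solution $\hat X$ with nonsingular Jacobian and $e^T\hat X=2\alpha$. Its entries at $\omega^\pm$ have sum $g_{K+1}-\delta$ and difference $2g_K$. Hence $\hat X(\omega^-)<0$.

\smallskip\noindent\emph{Step 4: perturbation.}
By the implicit function theorem, $\hat X$ varies continuously with stochastic $R$ and $v$. Its sum stays $2\alpha$, since the sum of any solution is $1\pm\delta$. We have
\[
\|X_{k+1}-\hat X\|\le\|\mathcal F'(x_z)^{-1}\|\bigl(\|X_z-\hat X\|+\tfrac12\|X_k-\hat X\|\bigr)\|X_k-\hat X\|.
\]
So there is a neighbourhood of $\hat X$, the same for all nearby data, such that an iteration lying in it at a refresh time converges to the perturbed solution. The finitely many steps needed to enter it depend continuously on the data. Thus the conclusion is stable, and we may perturb $R$, $v$ and $x_0$ to be positive while keeping their sums.
\end{proof}

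It remains to find conditions that force a blow-up.

\begin{lemma}\label{growth}
Let $z=k_i$ and $\rho=A_z/g_z<1$, and suppose that $\delta/g_z\le\rho/2$. Then
\[
A_{z+s}/g_{z+s}\ge\rho(1+\rho/2)^s\qquad(0\le s\le n_i).
\]
\end{lemma}
\begin{proof}
For $k=z+s$ put $\pi_s=A_k/g_k$, $\theta=\Delta_k/g_{k+1}$ and $\varepsilon=\delta^2/(g_zg_{k+1})\le\rho/2$. Let $\phi=1+\rho/2$. For $s<n_i$, \eqref{id1} shows that $1-\theta-\varepsilon\ge0$, with equality if $s=0$, and \eqref{min} gives
\[
(1-\rho)\pi_{s+1}\ge\theta\rho+[s>0](1-\theta-\varepsilon+\rho)\pi_s.
\]
Suppose that $\pi_s\ge\rho\phi^s$. We claim that the right side is at least $(1-\varepsilon)\rho\phi^s$. This is clear for $s=0$. For $s>0$, Lemma \ref{scalar}(a) gives $\Delta_k\le g_k(g_k-\delta)/g_z\le2g_k/(s+2)$, so $\theta\le2/s$. Thus $\theta\phi^{-s}\ge\theta(1-s\rho/2)\ge\theta-\rho$, which proves the claim. Finally, $(1-\varepsilon)/(1-\rho)\ge\phi$.
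\end{proof}

\begin{lemma}\label{necessary}
If $\tau$ does not blow up, then
\begin{itemize}
\item[(a)] $(A_{z_0}/g_{z_0})\ln(g_{z_0}/\delta)\le4$ at every refresh time $z_0$;
\item[(b)] $\tau N\le4+3\ln(1/\tau)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\rho_i=A_{k_i}/g_{k_i}<1$. Let $k_j$ be the first refresh time from $z_0$ on with $\delta/g_{k_j}>\rho_j/2$. It exists because $g_k\to\delta$.

For $z_0\le k_i<k_j$, Lemma \ref{growth} gives $1>\rho_{i+1}\ge\rho_i(1+\rho_i/2)^{n_i}$. Put $\chi=1/\rho_i>1$. Since $\ln(1+\rho/2)\ge\rho/3$ on $[0,1]$, we get $n_i\le3\chi\ln\chi$, and hence $n_i+1\le1+3\chi^2\le\exp(2\chi)$. Using Lemma \ref{scalar}(b) in the last step,
\[
\frac1{\rho_i}-\frac1{\rho_{i+1}}\ge\frac{n_i}{2+n_i\rho_i}\ge\min\Bigl(\frac{n_i}4,\frac\chi2\Bigr)\ge\frac14\ln(n_i+1)\ge\frac14\ln\frac{g_{k_i}}{g_{k_{i+1}}}.
\]
Sum over $i$ and use $\ln(g_{k_j}/\delta)<\ln(2/\rho_j)\le4/\rho_j$. This gives (a).

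For (b), take $z_0=0$. The $\rho_i$ increase up to $i=j$, so $1>\tau(1+\tau/2)^{k_j}$ and $k_j\le3\ln(1/\tau)/\tau$. By Lemma \ref{scalar}(a), $N-k_j\le2g_{k_j}/\delta\le4/\rho_j\le4/\tau$.
\end{proof}

\subsection{The safe radius}
By Lemmas \ref{major} and \ref{construct}, for every schedule,
\begin{equation}\label{both}
\tau\text{ harmless}\ \Longrightarrow\ r_\nu\ge\min\Bigl(1,\frac\tau{2\alpha}\Bigr),\qquad
\tau\text{ blows up}\ \Longrightarrow\ r_\nu\le\frac\tau{2\alpha}.
\end{equation}
For Newton's method these bounds meet. With $\rho_k=a_k/g_k=A_k/g_k$ and $\eta_k=\delta/g_k$, the recursions become $\rho_0=\tau$, $\eta_0=\delta$ and
\begin{equation}\label{rec}
\rho_{k+1}=\rho_k\,\frac{1-\eta_k^2+\rho_k}{(1+\eta_k^2)(1-\rho_k)},\qquad\eta_{k+1}=\frac{2\eta_k}{1+\eta_k^2}.
\end{equation}

\begin{theorem}\label{newton}
Let $\tau_*(\alpha)$ be the supremum of the $\tau$ for which \eqref{rec} gives $\rho_k<1$ for all $k$. Then $r_1(\alpha)=\min\{1,\tau_*(\alpha)/(2\alpha)\}$. Moreover, Newton's method converges to $x_*$ whenever $2\alpha\|x_0\|<\tau_*(\alpha)$.
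\end{theorem}
\begin{proof}
The factor multiplying $\rho_k$ in \eqref{rec} increases with $\rho_k$ and decreases with $\eta_k$. At $\eta_k=1$ it equals $\rho_k/(2-2\rho_k)$. So if some $\rho_k>2/3$, the sequence grows at least geometrically and blows up.

Let $\tau<\tau'<\tau_*$. Then $\rho_k(\tau')\le2/3$ for all $k$, and induction gives $\rho_k(\tau)\le(\tau/\tau')\rho_k(\tau')\le2\tau/(3\tau')$. Since $\eta_k\to1$, the factor for $\tau$ is eventually below a constant less than $1$. So $\tau$ is harmless. Now apply Lemma \ref{major} and \eqref{both}.
\end{proof}

The constant $2/3$ in this proof is that of the classical ball of convergence around a simple root \cite{TW}.

Let $\alpha_*$ be the supremum of the $\alpha$ for which $\tau=2\alpha$ does not blow up in \eqref{rec}.

\begin{theorem}\label{threshold}
We have $0.209\le\alpha_*\le0.210$.
\begin{itemize}
\item[(a)] If $\alpha<\alpha_*$, Newton's method converges to $x_*$ for all $n,R,v$ and all $x_0$ with $\|x_0\|\le1$.
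\item[(b)] If $\alpha_*<\alpha<1/2$, then for every schedule there are $n$ and positive stochastic $R$, $v$ and $x_0$ for which \eqref{it} converges to a solution with sum one and a negative entry. This persists under small perturbations as in Lemma \ref{construct}.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\eta_k$ increases, if $\rho_{k+1}\le\rho_k$ holds once in \eqref{rec}, it holds from then on. For $\alpha=0.209$ and $\tau=2\alpha$ we find
\[
\rho_1\approx0.5790,\qquad\rho_2\approx0.6446,\qquad\rho_3\approx0.6081,
\]
so there is no blow-up. For $\alpha=0.210$ we find $\rho_2\approx0.6762>2/3$, so there is one. Lemma \ref{mono} gives the bounds on $\alpha_*$.

If $\alpha<\alpha'<\alpha_*$, Lemma \ref{mono} gives $\tau_*(\alpha)\ge2\alpha'>2\alpha$. Thus (a) follows from Theorem \ref{newton}.

For (b), take $\alpha'\in(\alpha_*,\alpha)$. By Lemmas \ref{mono} and \ref{construct}, it suffices to show that $\tau=2\alpha'$ blows up for the damping factor $\alpha'$. For Newton's method this holds by definition, so its sequence $\rho_k$ increases until it blows up.

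For any other schedule, let $i$ be the first index with $n_i\ge2$. Up to time $i+1$, \eqref{min} agrees with Newton's recursion. We use the following criterion. If $k_j<k\le k_{j+1}$, $A_k\ge g_k$ and $2A_{k_j}\ge g_k$, then by \eqref{min} $A$ does not decrease from time $k$ to time $k_{j+1}$, so there is a blow-up.

Suppose that $i\ge2$ and there is no blow-up by time $i$. Then $\rho_{i+1}>\rho_i>0.64$, and
\[
A_{i+2}\ge\frac{\rho_i}{1-\rho_i}A_{i+1}\ge\frac{0.64^2}{0.36}\,g_{i+1}>g_{i+2}.
\]
So the criterion applies.

For $i\le1$, by Lemma \ref{mono} it is enough to treat the damping factor $0.209$ and $\tau=0.418$. Then $g_1\approx0.66936$, $p_1\approx0.22557$ and $A_1\approx0.38758$. The recursions give the following values.
\[
\begin{array}{l|c|c|c|c}
\text{schedule}&g_2&P_2&A_2&A_3\\\hline
n_0=1,\ n_1\ge2&0.58770&0.15949&0.37886&>0.63\\
n_0=2&0.61470&0.12287&0.58152&>0.78\\
n_0\ge3&0.61470&0.12287&0.58152&>0.80
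\end{array}
\]
In each case $A_3>g_2>g_3$ and $2A_{z(2)}>0.77>g_3$, so the criterion applies with $k=3$.
\end{proof}

The next result holds uniformly over all schedules, including those that depend on $\alpha$.

\begin{theorem}\label{general}
For $1/4<\alpha<1/2$ and every schedule $\nu$,
\[
\frac1{20(N+1)}\le r_\nu(\alpha)\le\frac1{2\alpha}\min\Bigl\{\frac4{\ln(1/\delta)},\ \frac{4+3\ln N}N\Bigr\}.
\]
\end{theorem}
\begin{proof}
Here $N\ge1$, because $2\delta<1$. The lower bound follows from \eqref{both} and Lemma \ref{small} with $z_0=0$. If $\tau<2\alpha r_\nu$, then $\tau$ does not blow up, and Lemma \ref{necessary}(a) gives $\tau L\le4$. Also $\tau N\le4+3\ln N$. This is trivial if $\tau<1/N$, and follows from Lemma \ref{necessary}(b) otherwise.
\end{proof}

For constant schedules the leading constant can be found. Define
\begin{gather*}
\gamma_0=1,\qquad\gamma_{s+1}=\gamma_s-\tfrac12\gamma_s^2,\\
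\beta_m=2-\prod_{s=1}^{m-1}(1-\gamma_s),\qquad\kappa_m=\frac{\gamma_m\ln(1/\gamma_m)}{\beta_m}\qquad(m\ge1).
\end{gather*}

\begin{theorem}\label{fixed}
For every fixed $m\ge1$,
\[
r_m(\alpha)=\frac{\kappa_m+o(1)}{\ln(1/\delta)}\qquad\text{as }\alpha\uparrow\tfrac12.
\]
\end{theorem}
\begin{proof}
Implied constants may depend on $m$ and on the constant $\kappa$ introduced below. For $z=k_i$ put $\eta_i=\delta/g_z$ and $\rho_i=a_z/g_z$. By \eqref{g},
\begin{equation}\label{gam}
g_{z+s}/g_z=\gamma_s+O(\eta_i^2)\qquad(0\le s\le m).
\end{equation}
Note that $\beta_1=1$ and $\beta_{s+1}=(1-\gamma_s)\beta_s+2\gamma_s$ for $s\ge1$. Divide \eqref{maj} by $g_z^2$ and expand in $\rho_i\le1/2$. Induction on $s$ gives
\begin{equation}\label{expand}
a_{z+s}/g_z=\gamma_s\rho_i+\beta_s\rho_i^2+O(\rho_i^3+\rho_i\eta_i^2)\qquad(1\le s\le m).
\end{equation}

The same expansion holds for $A$, with $\rho_i=A_z/g_z$, provided that $\rho_0,\dots,\rho_i$ and $\eta_i$ are below a small constant. To see this, use only $0\le P_k\le A_k$ in \eqref{min} and \eqref{p}. It follows that both $A_{z+s}/g_z$ and $p_{z+s}/g_z$ equal $\gamma_s\rho_i+O(\rho_i^2+\rho_i\eta_i^2)$ for $1\le s\le m$. If $i\ge1$, the same fact for $i-1$ gives $\rho_{i-1}\le2\rho_i$ and $P_z=A_z(1+O(\rho_i+\eta_i^2))$. For $i=0$ we have $P_0=A_0$. Hence $(A_k^2-P_k^2)/g_z^2=O(\rho_i^3+\rho_i\eta_i^2)$ for $z\le k<z+m$, which is absorbed by the error in \eqref{expand}.

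With $c_m=\beta_m/\gamma_m$, both recursions therefore satisfy
\begin{equation}\label{drift}
\frac1{\rho_i}-\frac1{\rho_{i+1}}=c_m+O\Bigl(\rho_i+\frac{\eta_i^2}{\rho_i}\Bigr).
\end{equation}
Let $J$ be the first index with $\eta_J\ge1/L$. Since $\eta_0=\exp(-L)$, \eqref{gam} gives $J\sim L/\ln(1/\gamma_m)$, that is, $c_mJ\sim L/\kappa_m$.

Take $\tau=\kappa/L$ with fixed $\kappa>0$, and fix a small $\varepsilon>0$. By \eqref{drift} there is a constant $\bar\rho>0$ with the following property for large $L$. If $i<J$ and $\rho_0,\dots,\rho_i\le\bar\rho$, then
\begin{equation}\label{drift2}
(1-\varepsilon)c_m\le\frac1{\rho_i}-\frac1{\rho_{i+1}}\le(1+\varepsilon)c_m.
\end{equation}
Indeed, by induction $\rho_i\ge\kappa/L$, so $\eta_i^2/\rho_i=O(1/L)$.

Let $\kappa<\kappa_m$ and use the recursion for $a$. For small $\varepsilon$, \eqref{drift2} and induction give $\rho_i=O(1/L)$ for all $i\le J$. We have $k_J\le N$, since $\eta_J=O(1/L)$. Also $N-k_J=O(\ln L)$, since $g_{k_J}\le L\delta$ and $g_{z+1}\le\frac58g_z$ at every refresh time with $g_z\ge2\delta$. By Lemma \ref{small}, $\tau$ is harmless for large $L$.

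Let $\kappa>\kappa_m$, use the recursion for $A$, and suppose that there is no blow-up. For small $\varepsilon$ and large $L$, \eqref{drift2} forces $\rho_i>\bar\rho$ for some $i\le(1-\varepsilon)J$. By \eqref{gam}, $\ln(g_{k_i}/\delta)\ge\varepsilon L/2$ at this index. This contradicts Lemma \ref{necessary}(a) for large $L$. The theorem now follows from \eqref{both}.
\end{proof}

We have $\kappa_1=\frac12\ln2$. For $m\ge2$ we have $\beta_m\ge3/2$, so $\kappa_m\le\frac23\exp(-1)<\kappa_1$. Since $\gamma_m\sim2/m$ and $\beta_m\to2$, we also have $\kappa_m\sim(\ln m)/m$. If the Jacobian is never refreshed, the order of the radius changes.

\begin{theorem}\label{chord}
For the chord method, $r_\infty(\alpha)\le\delta/(4\alpha)$, and $r_\infty(\alpha)\sim\delta/2$ as $\alpha\uparrow\frac12$.
\end{theorem}
\begin{proof}
Take five states $h,y,+,-,o$ and $v=u_h$. Let the columns of $R$ be the unit vectors given by
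\[
\{y,h\}\mapsto+,\qquad\{y,\pm\}\mapsto\pm,\qquad\{h,\pm\}\mapsto\mp,\qquad\{o,\pm\}\mapsto\mp,
\]
and send all other pairs to $o$. Put $w=X(+)-X(-)$ and $T=X(h)+X(o)$. Then $w=X(y)X(h)+(X(y)-T)w$. The solution $2\alpha x_*$ is supported on $\{h,o\}$, so it has $w=0$ and $T=1-\delta$. From $X_0=\tau u_y$ with $0<\tau<1$, the chord method gives
\[
(1-\tau)w^{(1)}=\tau\Delta_0,\qquad(1-\tau)w^{(k+1)}=-(T^{(k)}+\tau)w^{(k)}\quad(k\ge1).
\]
For $k\ge1$, $T^{(k)}+\tau$ is a rational function of $\tau$ with value $1-g_k>0$ at $\tau=0$. So, except for countably many $\tau$, we have $w^{(k)}\ne0$ for all $k\ge1$. Convergence to $x_*$ would give $w^{(k)}\to0$ and $|w^{(k+1)}/w^{(k)}|\to(1-\delta+\tau)/(1-\tau)$. This is impossible for $\tau>\delta/2$, which proves the upper bound.

For the lower bound, fix $\theta\in(0,1)$ and let $\tau=(1-\theta)\delta/2$. We show by induction that $a_k\le\theta g_k$ when $\delta$ is small. This is clear for $k=0$. As long as it holds, \eqref{maj} and $2\tau\le(1-\theta)g_k$ give
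\begin{equation}\label{ch}
a_{k+1}\le\delta\Delta_k+(1-\theta g_k/2)a_k.
\end{equation}
Hence $a_{k+1}\le2\delta$. Choose $j$ with $2/(j+2)\le\theta/2$. For $k\ge j$, \eqref{ch} and Lemma \ref{scalar} give
\[
a_{k+1}\le\frac{\theta\delta}2+2\delta\prod_{l=j}^k\Bigl(1-\frac\theta{2(l+1)}\Bigr).
\]
The product tends to zero. So there is $j'>j$, depending only on $\theta$, such that $a_{k+1}\le\theta\delta\le\theta g_{k+1}$ for $k\ge j'$. For $k<j'$ and small $\delta$, we have $a_{k+1}\le2\delta\le\theta/(j'+1)\le\theta g_{k+1}$. This completes the induction. Now \eqref{ch} and $g_k>\delta$ give $a_k\to0$. Thus $\tau$ is harmless, and Lemma \ref{major} applies.
\end{proof}

\section{Numerical Examples}
Table \ref{tab} lists the constants of Theorem \ref{fixed}. The choice $m=4$ of \cite{Guo} keeps about $57\%$ of the asymptotic safe radius of Newton's method.

\begin{table}[h]
\centering
\caption{The constants in Theorem \ref{fixed}}\label{tab}
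\begin{tabular}{|c|c|c|c|c|}\hline
$m$&1&2&3&4\\\hline
$\gamma_m$&0.5000&0.3750&0.3047&0.2583\\
$\beta_m$&1.0000&1.5000&1.6875&1.7827\\
$\kappa_m$&0.3466&0.2452&0.2146&0.1961\\\hline
\end{tabular}
\end{table}

The next two examples can be checked by hand. They show that neither starting at $v$ nor normalizing the iterates guarantees convergence for $\alpha<1/2$.

\medskip\noindent\textbf{Example 1: Newton's method from $v$.}
Let $n=5$, $\alpha=0.45$ and $x_0=v=u_1$. Let $R(u_i\otimes u_j)=u_{f(i,j)}$, where
\[
f=\begin{pmatrix}2&3&3&4&5\\3&4&4&4&5\\3&4&5&4&5\\4&4&4&4&5\\5&5&5&5&4\end{pmatrix}.
\]
All iterates have sum one. Write $x=(\xi_1,\dots,\xi_5)^T$ and $w=\xi_4-\xi_5$. The equations are
\begin{gather*}
\xi_1=1-\alpha,\qquad\xi_2=\alpha\xi_1^2,\qquad\xi_3=2\alpha\xi_1(\xi_2+\xi_3),\\
w=\alpha(\xi_2^2+2\xi_2\xi_3-\xi_3^2)+2\alpha(\xi_1+\xi_2+\xi_3)w+\alpha w^2.
\end{gather*}
The first iterate is $(0.55,0.045,0.405,0,0)^T$. The second has the exact values of $\xi_1,\xi_2,\xi_3$, and $w\approx0.6840$. From then on the iteration is scalar Newton's method for a quadratic in $w$ whose roots are about $0.0726$ and $0.5105$. It converges to the larger root. Thus the limit and the PageRank vector are
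\begin{align*}
\hat x&\approx(0.5500,\ 0.1361,\ 0.1334,\ 0.3455,\ -0.1650)^T,\\
x_*&\approx(0.5500,\ 0.1361,\ 0.1334,\ 0.1265,\ 0.0539)^T.
\end{align*}

\medskip\noindent\textbf{Example 2: the always-stochastic Newton method.}
This variant from \cite{GLY} replaces each Newton iterate $y$ by $\max(y,0)/e^T\max(y,0)$. Let $n=3$ and $v=e/3$. With indices modulo $3$, take a tensor of rock--paper--scissors type:
\[
R(u_i\otimes u_{i+1})=R(u_{i+1}\otimes u_i)=u_{i+1},\qquad R(u_i\otimes u_i)=\tfrac12(u_i+u_{i-1}).
\]
Then $x_*=e/3$. The Newton step from $u_1$ gives
\[
y=\frac1{6(1+\alpha)\delta}\bigl((2-5\alpha)(1+2\alpha),\ \ 2(1-\alpha^2),\ \ 2-5\alpha\bigr)^T.
\]
For $2/5<\alpha<1/2$ the first and third entries are negative, so the next iterate is $u_2$. By symmetry the method cycles through $u_1,u_2,u_3$. The sign conditions are strict. Hence the cycle is reached in one step from any sufficiently close stochastic vector, and it survives small changes of $R$ and $v$.

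\section{Conclusions}
The sign condition in \eqref{hyp} can be removed for Newton's method below $\alpha_*\approx0.21$, and for no schedule above it. Near $\alpha=1/2$, a fixed number of steps per factorization leaves a safe radius of order $1/\ln(1/\delta)$, and no schedule improves this order. The chord method leaves only order $\delta$. These radii are worst cases over all dimensions and teleportation vectors. We have not determined the corresponding radii for schedules in fixed dimension or with uniform $v$, nor the thresholds for the two variants in Section 4.

\end{document}
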